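\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eqd}{\overset{d}{=}}

\title{Rectifiability for contracting cavity equations,\\ with an application to diluted Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica and cavity methods describe sparse random systems by recursive distributional equations for random vectors. Their solutions are treated as probability densities, even when all the disorder is discrete. We prove a structure theorem for these solutions in every dimension. Suppose that the recursion branches supercritically, is $C^2$ with invertible partial derivatives, and contracts locally along a single branch. Then every solution, conditioned on survival of the tree, has an integer dimension $k$ and a density on countably many $k$-dimensional manifolds. No moment, conformality or irreducibility condition is needed. If the recursion is also analytic and adds independent, identically distributed messages, the conditioned solution has a Lebesgue density if and only if it charges no hyperplane. We apply this to the top eigenpair equations of supercritical diluted Wishart matrices. Unless the degrees and the moduli of the weights are all constant, every nontrivial solution has a planar density on the event of survival. For such matrices with bounded degrees and weights, an isolated top eigenvalue and a top eigenvector correlated with the constant vector, the law of the eigenvector's components converges to a density plus the atom at zero due to finite clusters.
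\end{abstract}

\section{Introduction}

Large data sets are often sparse, in that each observation involves only a few of the recorded variables. If the observations form the rows of an $N\times M$ matrix $\bm X$, the leading principal component is the top eigenvector of $\bm J=\bm X^T\bm X$. Its entries measure the contribution of each variable, and to interpret them one needs their distribution in a random null model.

Budnick et al.~\cite{Budnick} computed this distribution by the replica method, for matrices with a bounded number of nonzero entries per row and column. Their answer is expressed through two auxiliary densities on the plane, $\pi(\omega,h)$ and $\rho(\sigma,\mu)$, which solve a pair of recursive distributional equations. It is not clear that these objects are densities. For a $0$--$1$ matrix, the equations generate samples by composing maps drawn from a finite list. Without branching, this is the usual way to construct a fractal measure, and no histogram can tell the two possibilities apart. The same question arises whenever the cavity method is used with vector messages.

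In this paper, we show that branching excludes fractal solutions in every dimension, provided that the recursion is $C^2$, is locally invertible in each input, and contracts locally along one branch. On an infinite tree, the only way to lack a density is then to live on manifolds of lower dimension. For analytic cavity equations of the usual additive form these manifolds are affine, so the existence of a density reduces to a question about linear relations. We settle that question for the equations of~\cite{Budnick} when the degrees or the moduli of the weights are random.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:form} states the assumptions and results. Section~\ref{sec:multi} proves the structure theorem. Section~\ref{sec:an} treats analytic and additive recursions, and Section~\ref{sec:wish} treats the Wishart equations. We conclude in Section~\ref{sec:concl}. Appendix~\ref{app:red} contains a reduction to binary recursions, and Appendix~\ref{app:mat} connects the equations to finite matrices.

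\section{Literature review}\label{sec:lit}

Cavity equations for the top eigenpair of a sparse matrix were studied by Kabashima, Takahashi and Watanabe~\cite{KTW}. The replica treatment was developed in~\cite{Susca}, extended to Wishart matrices in~\cite{Budnick}, and applied to signal recovery in~\cite{Forer}. These works solve the equations by population dynamics. The general probabilistic framework is described in~\cite{AB}.

For \emph{linear} recursions, existence of densities is well understood. Liu~\cite{Liu} treated the scalar smoothing transform, and Leckey~\cite{Leckey} and Mei and Liu~\cite{MeiLiu} treated multivariate versions. Their proofs rest on a closed equation for the characteristic function, which nonlinear recursions do not have.

The \emph{nonlinear} results known to us concern particular scalar equations. Lyons, Pemantle and Peres~\cite{LPP} raised the question of absolute continuity for the conductance of a Galton--Watson tree. M\"uller, Neininger and Zhu~\cite{MNZ} determined the atoms of the marginal law of random 2-SAT. The closest work is that of Bordiga, Cipolloni and Salvi~\cite{BCS}. They show that, at almost every energy in the band for which the Green function of a surviving Galton--Watson tree is real, its law dominates a nonzero continuous density. Their proof uses Fourier decay of stationary measures for $SL_2(\R)$.

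Vector equations present two further difficulties. A solution can lie on a curved submanifold, so its dimension has to be found as part of the proof. Different directions can also contract at different rates, so that the quadratic error in one direction exceeds the linear term in another. The equations of~\cite{Budnick} are neither conformal nor irreducible, and $h$ satisfies no closed scalar equation.

Several ideas below have precedents. We condition a random variable down to a few values, as in Bernoulli decompositions~\cite{AGKW}, and add up conditional variances, as Kittle and Kogler do for self-similar measures~\cite{KK}. The alternative between spreading along a subspace and concentrating near one is central to Hochman's inverse theorem~\cite{Hochman}. Our last step towards a density is an approximation argument in the style of~\cite{FP,DR}, and the random translation in Section~\ref{sec:an} recalls linearity testing~\cite{BLR}. The main new ingredient is an extremal choice of decomposition, which produces an almost invariant field of ellipsoids at each scale.

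\section{Formulation of the problem}\label{sec:form}

Let $Z$ be a random nonnegative integer with $1<\E Z\le\infty$, and let $F:(\R^d)^Z\to\R^d$ be a random map. All random maps are jointly measurable. Consider any solution of
\begin{equation}\label{eq:rde}
W\eqd F(W_1,\dots,W_Z),
\end{equation}
where the $W_i$ are independent copies of $W$, independent of $(Z,F)$. It can be realised on a Galton--Watson tree, with an independent copy of $(Z,F)$ at each vertex and values that obey the recursion~\cite{AB}. Finite trees contribute an explicit mixture of laws. Our object of study is
\[
\nu=\text{the law of the value at the root, given that the tree is infinite.}
\]
Freeze the values of the children whose subtrees are finite. Then $\nu$ solves an equation of the form \eqref{eq:rde} with $Z\ge1$ and $\Prob(Z\ge2)>0$, which we call the \emph{pruned} equation. Let $\phi_1,\phi_2,\dots$ be independent copies of its one-variable map $F(\cdot,W_2,\dots,W_Z)$, and put $\Phi_n=\phi_1\circ\dots\circ\phi_n$. We make two assumptions.
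\begin{itemize}
\item[(R)] Almost surely, $F$ is $C^2$ near $(W_1,\dots,W_Z)$, and each $d\times d$ matrix $\partial_iF$ is invertible there.
\item[(C)] There are a closed ball $B$ with $\nu(\operatorname{int}B)>0$ and a number $p>0$ with the following property. For every $\delta>0$ there is $n$ such that, with probability at least $p$, the map $\Phi_n$ is a $C^2$ local diffeomorphism near $B$ and $\sup_B\|D\Phi_n\|\le\delta$.
\end{itemize}
In (C) we allow $\Phi_n$ to be modified on a $\nu$-null set, for instance at removable singularities. The \emph{analytic case} is the one in which both assumptions hold with real analytic in place of $C^2$. Condition (C) concerns one input at a time. It does not require \eqref{eq:rde} to have a unique or stable solution.

We write $\cH^k$ for Hausdorff measure. Submanifolds are embedded but need not be closed.

\begin{theorem}\label{thm:main}
Assume (R) and (C). There is an integer $k\in\{0,\dots,d\}$ such that $\nu$ is carried by countably many $k$-dimensional $C^1$ submanifolds and $\nu\ll\cH^k$. The tangent planes $V(x)$ are invariant: in the pruned equation, almost surely,
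\begin{equation}\label{eq:inv}
\partial_iF(W_1,\dots,W_Z)\,V(W_i)=V\big(F(W_1,\dots,W_Z)\big),\qquad 1\le i\le Z.
\end{equation}
In the analytic case the submanifolds can be taken analytic.
\end{theorem}

Invertibility in (R) cannot be dropped, since $F(x,y)=x/3+b$ with $b$ uniform on $\{0,2/3\}$ gives the Cantor measure. Intermediate dimensions do occur, as one sees by running a recursion in two identical coordinates.

Cavity equations usually have the additive form
\begin{equation}\label{eq:add}
W\eqd b+\sum_{\ell=1}^{s}f_\ell(W_{\ell,1},\dots,W_{\ell,m_\ell}),
\end{equation}
where the pairs $(m_\ell,f_\ell)$ are i.i.d.\ and independent of $(b,s)$.

\begin{theorem}\label{thm:add}
In the analytic case, suppose that the equation has the form \eqref{eq:add} with $\Prob(s\ge2)>0$. Then the manifolds in Theorem~\ref{thm:main} can be taken to be parallel affine subspaces. In particular, $\nu$ has a Lebesgue density if and only if it charges no affine hyperplane.
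\end{theorem}

One example is belief propagation for $q$-state spins. Here $W\in\R^q/\R\bm 1$ and $f_\ell(x)=\log(\bm M_\ell e^x)$, with $\log$ and $\exp$ taken coordinatewise. Suppose that $\E s>1$ and that the $\bm M_\ell$ are invertible with positive entries. Then (R) holds, and (C) holds because each $f_\ell$ strictly contracts the oscillation norm~\cite{Birkhoff}. Theorem~\ref{thm:add} therefore applies to every fixed point.

We now turn to the equations of~\cite{Budnick}. Let $K$ be the random weight of a nonzero entry. Let $Z_1+1$ and $Z_2+1$ be the size-biased column and row degrees. The laws $\pi$ of $(\omega,h)$ and $\rho$ of $(\sigma,\mu)$ satisfy
\begin{equation}\label{eq:wish}
(\omega,h)\eqd(\lambda,0)+\sum_{\ell=1}^{Z_1}\Big(-\frac{K_\ell^2}{\sigma_\ell},\frac{K_\ell\mu_\ell}{\sigma_\ell}\Big),\qquad
(\sigma,\mu)\eqd(1,0)+\sum_{\ell=1}^{Z_2}\Big(-\frac{K_\ell^2}{\omega_\ell},\frac{K_\ell h_\ell}{\omega_\ell}\Big).
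\end{equation}
A solution is understood to have $\omega\ne0$ and $\sigma\neq0$ almost surely. We call it \emph{nontrivial} if $\lambda\ne0$ and $h$ is not almost surely zero. The predicted law $T$ of an eigenvector component is that of $h/\omega$, when $Z_1$ is replaced at the root by the column degree. We read $0/0$ as $0$. The third equation of~\cite{Budnick} says that $T$ has second moment one.

\begin{theorem}\label{thm:wish}
Suppose that $K\ne0$ almost surely, that $\E Z_1\,\E Z_2>1$, and that $Z_1$, $Z_2$ and $|K|$ are not all deterministic. For every nontrivial real solution of \eqref{eq:wish}, the laws $\pi$ and $\rho$ conditioned on survival have densities on $\R^2$. Moreover,
\[
T=p_0\delta_0+\text{an absolutely continuous measure},
\]
where $p_0$ is the probability that the tree defining $T$ is finite.
\end{theorem}

If all degrees are at least two, then $\pi$, $\rho$ and $T$ are themselves densities. The theorem needs no bound on the degrees or weights, and no sign condition on $\omega$ or $\sigma$.

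\begin{corollary}\label{cor:mat}
Let $\bm X$ be the matrix of a bipartite configuration model with bounded degrees, convergent degree distributions and bounded i.i.d.\ weights. Suppose that the limiting $Z_1,Z_2,K$ are as in Theorem~\ref{thm:wish}. Let $\bm v$ be the top eigenvector of $\bm J$, with $|\bm v|^2=M$. Assume that, for some $\eta>0$ and with probability tending to one,
\begin{equation}\label{eq:gap}
\lambda_1(\bm J)-\lambda_2(\bm J)\ge\eta,\qquad \langle\bm v,\bm 1\rangle\ge\eta M .
\end{equation}
Then there is a nontrivial solution of \eqref{eq:wish} such that, in probability, $\lambda_1(\bm J)\to\lambda$ and the empirical law of the components of $\bm v$ converges weakly to $T$. This limit is a density plus an atom of mass $p_0$ at zero.

Assumption \eqref{eq:gap} holds, for example, for uniformly random biregular graphs with both degrees at least three and nonconstant weights in $[1,1+\delta]$, when $\delta$ is small enough.
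\end{corollary}

\section{Multiscale analysis of the fixed point}\label{sec:multi}

We prove the $C^2$ part of Theorem~\ref{thm:main} in five steps. (1) We reduce to a binary recursion with uniform bounds. (2) We describe the local shape of $\nu$ at scale $r$ by a field of ellipsoids. (3) We show that $\nu$ is approximately smooth along the long axes of these ellipsoids. (4) We deduce that the number $k$ of long axes is the same at all small scales. (5) The short axes then give the manifolds, and the long axes give the density.

\subsection{Reduction to a binary recursion}

\begin{lemma}\label{lem:red}
Under (R) and (C), a multiple of $\nu$ dominates a probability measure $\nu'$ on $B$ that solves $W\eqd G(W_1,W_2)$. Here $G:B^2\to B$ is a random map that is $C^2$ near $B^2$, analytic in the analytic case, and satisfies
\[
\|\partial_iG\|\le\tfrac14,\qquad\|(\partial_iG)^{-1}\|\le\Lambda,\qquad\|D^2G\|\le\Lambda
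\]
on $B^2$, for a deterministic $\Lambda\ge4$.
\end{lemma}

The proof is in Appendix~\ref{app:red}. The next lemma transfers conclusions from $\nu'$ to $\nu$.

\begin{lemma}\label{lem:01}
Assume (R).
\begin{itemize}
\item[(a)] If $\nu$ charges a $k$-dimensional $C^1$ submanifold, it is carried by countably many. The same holds for analytic submanifolds when the maps in (R) are analytic.
\item[(b)] If $\nu$ dominates a nonzero measure that is absolutely continuous with respect to $\cH^k$, then $\nu\ll\cH^k$.
\item[(c)] The conclusions of (a) and (b) together imply \eqref{eq:inv}.
\end{itemize}
\end{lemma}

\begin{proof}
The size $L_n$ of generation $n$ of the pruned tree tends to infinity. View the root value as a function of the value at one vertex of this generation, with the others frozen. Almost surely, this function is a local diffeomorphism near $\nu$-almost every point.

(a) Let $\Gamma$ be a countable union of $k$-manifolds of maximal measure. Its preimage under a local diffeomorphism is another such union, and so lies in $\Gamma$ up to a null set. Thus, almost surely, the root value lies in $\Gamma$ only if all values in generation $n$ do. Hence $0<\nu(\Gamma)\le\E\,\nu(\Gamma)^{L_n}$ for all $n$, and $\nu(\Gamma)=1$.

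(b) Write $\nu$ as a mixture with one component absolutely continuous with respect to $\cH^k$. With probability tending to one, some value in generation $n$ is drawn from this component. Given everything else, the root value then avoids any fixed $\cH^k$-null set.

(c) Almost every one-variable map sends $\nu$-almost every point into $\Gamma$. Two $C^1$ $k$-manifolds have the same tangent plane at $\cH^k$-almost every common point.
\end{proof}

It is therefore enough to treat $\nu'$, which we rename $\nu$ until the proof of Theorem~\ref{thm:main} is complete. Label the vertices of the binary tree by words in $\{1,2\}$, with root $o$. Let $D_v$ be the derivative of $W_o$ with respect to $W_v$ at the actual values. Its singular values lie in $[\Lambda^{-|v|},4^{-|v|}]$.

Take finitely many vertices, none below another, and move their values within $B$ by vectors $\delta_v$ with $|\delta_v|\le r$. Then every ancestor moves by at most $r$, and
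\begin{equation}\label{eq:lin}
W_o\text{ moves by }\sum_vD_v\delta_v+O(r^2),\qquad\text{each }D_v\text{ changes by }O(r),
\end{equation}
uniformly in the set of vertices. Indeed, the linearisation errors at a vertex and at its children satisfy $e\le(e_1+e_2)/4+Cr^2$, and $D_v$ changes by at most $C|v|4^{-|v|}r$.

Throughout this section $r$ is small, and
\[
\gamma=\frac1{4d+4},\qquad\epsilon=\frac{\gamma}{100\,d\log_2\Lambda},\qquad\Theta=r^{-\epsilon}.
\]
The constants $C,c>0$ depend only on $d$ and $\Lambda$. An event is \emph{likely} if its probability is at least $1-r^c$. Symmetric matrices are compared as quadratic forms, and $P_E$ is the orthogonal projection on a subspace $E$.

\subsection{The local shape of the fixed point}

An \emph{$r$-cloud} is a random $(d+1)$-tuple $S$ of points of $B$, of diameter at most $r$, such that a uniformly chosen entry $W$ of $S$ has law $\nu$. Repeated points are allowed. Its \emph{shape} is
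\[
\Sigma=\operatorname{Cov}(W\mid S)+r^3I.
\]
The added term absorbs the errors in \eqref{eq:lin}.

To \emph{place} a cloud at a vertex $v$ means to use its random entry as $W_v$. Letting this entry run through $S$, with everything else frozen, gives an $r$-cloud at the root. By \eqref{eq:lin} and the inequality $\operatorname{Var}(a+b)\ge\frac12\operatorname{Var}a-\operatorname{Var}b$, its shape satisfies
\begin{equation}\label{eq:push}
\Sigma'\ge\tfrac12D_v\Sigma D_v^T.
\end{equation}

\begin{lemma}\label{lem:shape}
For each small $r$ there is a deterministic field $Q_r(x)=A_r(x)\Sigma_rA_r(x)^T$ on $B$, where $\Sigma_r$ is positive definite, $\|A_r^{\pm1}\|\le\Lambda$ and $A_r$ is $C$-Lipschitz, with the following properties.
\begin{itemize}
\item[(i)] For every $r$-cloud, it is likely that $\Sigma\le\Theta Q_r(W)$.
\item[(ii)] For some $r$-cloud $S^*$, it is likely that $\Sigma^*\ge\Theta^{-1}Q_r(W)$.
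\item[(iii)] For every vertex $v$, it is likely that
\[
\Theta^{-1}\Lambda^{-2d|v|}Q_r(W_o)\le D_vQ_r(W_v)D_v^T\le\Theta Q_r(W_o).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau\ge2$, and write $\lesssim$ for an inequality up to a factor $\tau^C$. All exceptional events below have probability $O(1/\tau)$. At the end we take $\tau$ to be a sufficiently small fixed power of $\Theta$. Define
\[
\Delta=\sup\{t:\ \Prob(\det\Sigma\ge t)\ge\tfrac12\text{ for some $r$-cloud}\}\in(0,\infty).
\]

\emph{Amplification.} Suppose that a cloud has $\Prob(\det\Sigma\ge t)\ge q$. Place independent copies at all vertices of depth $n$, where $\tau\le2^n<2\tau$. Select the copy whose shape has the largest determinant, and freeze the entries chosen in the others. The selection depends only on the tuples, so the result is an $r$-cloud at the root. By \eqref{eq:push}, it has $\det\Sigma'\gtrsim t$ with probability at least $1-(1-q)^\tau$.

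Taking $q=1/\tau$ shows that every cloud has $\det\Sigma\lesssim\Delta$ outside an exceptional event. Taking $q=1/2$ and $t=\Delta/2$ gives a cloud $S^*$ with $\det\Sigma^*\gtrsim\Delta$ outside an exceptional event.

\emph{Comparison.} Place $S^*$ at child $1$ and an arbitrary independent cloud $S$ at child $2$. Put $H_1=D_1\Sigma^*D_1^T$ and $H_2=D_2\Sigma D_2^T$. By \eqref{eq:lin}, the covariance of the $(d+1)^2$ possible root values, plus $r^3I$, is at least $\frac12(H_1+H_2)$.

Draw $d+1$ of these values independently and uniformly. This is an $r$-cloud. With conditional probability at least $c$, it contains the vertices of a simplex of maximal volume in the affine hull of the root values. All root values have barycentric coordinates in $[-1,1]$ with respect to that simplex, so the new shape is then at least $c(H_1+H_2)$. Consequently, outside an exceptional event,
\[
\det(H_1+H_2)\lesssim\Delta\lesssim\det H_1 .
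\]
This bounds every eigenvalue of $H_1^{-1}H_2$, so $H_2\lesssim H_1$. In other words,
\[
\Sigma\lesssim\mathbf Q(W_2),\qquad\text{where}\quad\mathbf Q(x)=A(x)\Sigma^*A(x)^T,\quad A(x)=\big[(\partial_2G)^{-1}\partial_1G\big](W_1,x).
\]
The random field $\mathbf Q$ is independent of $(S,W_2)$.

If $S$ is a copy of $S^*$, exchanging the two children also gives $\mathbf Q(W_2)\lesssim\Sigma$. By Fubini's theorem, we can fix a realisation $Q_r$ of $\mathbf Q$ for which both bounds hold outside an exceptional event. This proves (ii). It also shows that $\mathbf Q(W_2)\lesssim Q_r(W_2)$ outside an exceptional event. The probability of this last event depends only on the law $\nu$ of $W_2$, so (i) follows for every cloud.

\emph{Invariance.} Place $S^*$ at $v$. Then (ii), \eqref{eq:push} and (i) give $D_vQ_r(W_v)D_v^T\lesssim Q_r(W_o)$. The ratio of the determinants of the two sides is at least $\Lambda^{-2d|v|-4d}$. Since all their relative eigenvalues are $\lesssim1$, the smallest is $\gtrsim\Lambda^{-2d|v|}$. This proves (iii).
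\end{proof}

\subsection{Smoothing along the long axes}

\begin{lemma}\label{lem:smooth}
For each small $r$, one can construct $W\sim\nu$, a random vector $Y$ with $\E|Y-W|\le Cr^{1.4}$, and a $\sigma$-field $\cF$, with the following properties. Given $\cF$, the vector $W$ lies in a set of diameter at most $r$ containing an $\cF$-measurable point $\bar W\in B$. Moreover, the following is likely. For every subspace $E\ne0$ and every $\Xi\ge1$ such that
\begin{equation}\label{eq:long}
\xi^TQ_r(W)\xi\ge r^{-\gamma/4}\qquad\text{for all }\xi\in E\text{ with }|\xi|\ge\Xi,
\end{equation}
the conditional density $f$ of $P_EY$ given $\cF$ satisfies $\|\nabla f\|_{L^1(E)}\le C\Xi$.
\end{lemma}

\begin{proof}
Choose $n$ with $\Theta^9\le2^n<2\Theta^9$, and put $m=\lceil\log_2(1/r)\rceil$. Below each vertex $u$ of depth $n$ consider a comb, with spine $u1^j$ and teeth $u1^j2$ for $0\le j\le m$. Place independent copies of $S^*$ at all teeth, and let $W=W_o$. Let $\cF$ be generated by the maps above the teeth, the tuples, and the values at the vertices $u1^{m+1}$. Given $\cF$, the entries at the teeth are independent and uniform.

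Let $\bar W$ and $\bar D_w$ be the root value and the derivatives obtained when each tooth $w$ takes its first entry $x_w$. Put
\[
Y=\bar W+\sum_w\bar D_w(W_w-x_w)+r^{1.4}\zeta .
\]
Here $\zeta$ is independent, with a radial Schwartz density whose Fourier transform is supported in the unit ball. The first assertions follow from \eqref{eq:lin}.

Call a comb \emph{good} if the inequalities (iii) hold between $o$ and $u$ and across each edge of the comb, and if (i) and (ii) hold at each tooth. These are $O(m)$ likely events. By Markov's inequality, it is likely that at least half of the combs are good. Assume this from now on.

Fix $\xi$ with $|\xi|\le r^{-1.4}$ and $\xi^TQ_r(W)\xi\ge r^{-\gamma/4}$. In a good comb, let $b_j=\xi^TD_w\Sigma_wD_w^T\xi$ for the tooth $w=u1^j2$. Then
\[
b_0\ge\Theta^{-4}\Lambda^{-2dn}r^{-\gamma/4}\ge1,\qquad b_{j+1}\ge\Theta^{-7}b_j,\qquad b_m\le2r^2\,16^{-m}|\xi|^2\le r .
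\]
The first bound uses the choice of $\epsilon$. Hence some tooth has $\Theta^{-8}\le b_j\le\Theta^{-1}$.

The conditional standard deviation of $\xi\cdot\bar D_wW_w$ at this tooth differs from $\sqrt{b_j}$ by at most $|\xi|(r^{3/2}+Cr^2)=o(\Theta^{-4})$. This variable is uniform on $d+1$ values, and its range is $o(1)$. Its conditional characteristic function at $1$ therefore has modulus at most $1-c\Theta^{-8}$. Multiplying over the good combs gives
\begin{equation}\label{eq:four}
\big|\E[e^{i\xi\cdot Y}\mid\cF]\big|\le e^{-c\Theta}.
\end{equation}
For $|\xi|>r^{-1.4}$ the left side vanishes.

Now assume \eqref{eq:long}. Take a Schwartz function on $E$ whose Fourier transform is one on the unit ball, and rescale it to a function $\varphi$ whose transform is one for $|\xi|\le\Xi$. Then $\|\nabla(f*\varphi)\|_1\le C\Xi$. By \eqref{eq:four} and Fourier inversion, $|\nabla(f-f*\varphi)|\le1$ everywhere. So the integral of $|\nabla f|$ over the unit ball around $P_E\bar W$ is at most $C\Xi$. Its integral outside this ball is at most $C$, by the rapid decay of the density of $\zeta$ and its gradient.
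\end{proof}

\subsection{The dimension}

Let $s_1(r)^2\ge\dots\ge s_d(r)^2$ be the eigenvalues of $\Sigma_r$. Define $k$ as the largest $j$ such that $s_j(r)\ge r^{1+j\gamma}$ for arbitrarily small $r$, with $k=0$ if there is none. Let $V_r(x)$ be the image under $A_r(x)$ of the span of the first $k$ eigenvectors of $\Sigma_r$. These fields of planes are uniformly Lipschitz. For all small $r$,
\begin{align}
\xi^TQ_r(x)\xi&\ge c\,s_k(r)^2|P_{V_r(x)}\xi|^2&&\text{for all }\xi,\text{ if }k\ge1,\label{eq:lower}\\
\xi^TQ_r(x)\xi&\le Cr^{2+2(k+1)\gamma}|\xi|^2&&\text{for }\xi\perp V_r(x).\label{eq:upper}
\end{align}
By \eqref{eq:upper} and Lemma~\ref{lem:shape}(i), for every $r$-cloud it is likely that
\begin{equation}\label{eq:flat}
\text{all entries lie within }\Theta r^{1+(k+1)\gamma}\text{ of }W+V_r(W).
\end{equation}

\begin{lemma}\label{lem:persist}
If $k\ge1$, then $s_k(r)\ge r^{1+\epsilon}$ for all small $r$.
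\end{lemma}

\begin{proof}
Suppose that $r$ is small and $s_k(r)\ge r^{1+k\gamma}$. Let
\[
t=r^\beta,\qquad\beta_-:=1+(k+\tfrac12)\gamma\le\beta\le1+(k+\tfrac34)\gamma=:\beta_+ .
\]
Apply Lemma~\ref{lem:smooth} with $E=V_r(\bar W)$ and $\Xi=r^{-1-(k+1/4)\gamma}$. The plane $E$ is within $Cr$ of $V_r(W)$, so \eqref{eq:lower} gives \eqref{eq:long}.

Partition $E$ into cubes of diameter $t/2$. Take $d+1$ copies $(W^j,Y^j)$ of $(W,Y)$, conditionally independent given $\cF$ and the cube containing $P_EY$. By the Poincar\'e inequality, $f$ is likely to be within $Ct\Xi=o(1)$ in $L^1$ of a function constant on each cube. Thus the points $P_EY^j$ are within $o(1)$ in total variation of independent uniform points in their cube. Also $|W^j-Y^j|=o(t)$ in probability, because $\beta\le5/4$.

The tuple $(W^j)$ is an $r$-cloud. By \eqref{eq:flat}, its width perpendicular to $E$ is likely to be $o(t)$. So, with probability at least $1/2$, it has diameter at most $t$ and the $k$th eigenvalue of its covariance is at least $ct^2$. Whenever its diameter exceeds $t$, replace it by $d+1$ repetitions of a uniformly chosen entry. The result is a $t$-cloud. Lemma~\ref{lem:shape}(i) at scale $t$ now gives $ct^2\le t^{-\epsilon}\Lambda^2s_k(t)^2$, and hence
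\[
s_k(t)\ge t^{1+\epsilon}\ge t^{1+k\gamma}.
\]
We can therefore repeat the argument from any such $t$. The intervals $[\beta_-^j,\beta_+^j]$, $j\ge1$, cover a half-line, so every small scale is reached.
\end{proof}

\subsection{The manifolds and the density}

From now on $r$ runs through the powers of $1/2$.

\emph{Convergence of the planes.} Suppose that $0<k<d$; otherwise $V_r$ is constant. The cloud $S^*$ at scale $r/2$ is also an $r$-cloud. Apply Lemma~\ref{lem:shape}(ii) at scale $r/2$ and (i) at scale $r$, together with \eqref{eq:lower}, \eqref{eq:upper} and Lemma~\ref{lem:persist}. It is likely that every unit vector $\xi\perp V_r(W)$ satisfies
\[
c\,\Theta^{-1}r^{2+2\epsilon}|P_{V_{r/2}(W)}\xi|^2\le C\Theta r^{2+2\gamma}.
\]
The angle between $V_r(W)$ and $V_{r/2}(W)$ is then at most $r^{\gamma/2}$. By Borel--Cantelli, $V_r(x)$ converges for $\nu$-almost every $x$ to a plane $V(x)$, with error eventually at most $Cr^{\gamma/2}$. The fields are uniformly Lipschitz, so they converge uniformly on the support of $\nu$, and $V$ is Lipschitz there.

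\emph{The manifolds.} Consider a grid of cubes of diameter $r$ and its translates by half a side in any set of coordinates. This gives $2^d$ grids, and any two points at distance at most $cr$ share a cube in one of them. For each grid, choose a cube according to its mass and draw $d+1$ independent points from $\nu$ conditioned on it. This is an $r$-cloud.

Apply \eqref{eq:flat}, Markov's inequality and Borel--Cantelli. For almost every $x$ and all sufficiently small $r$, each of these cubes that contains $x$ has more than half of its mass within $Cr^{1+\gamma/2}$ of $x+V(x)$. Let $\Omega_m$ be the set of $x$ in the support for which this holds for all $r\le2^{-m}$.

If $x,x'\in\Omega_m$ are distinct and close, they share a cube whose diameter $r$ is comparable to $|x-x'|$. Some point of this cube is within $Cr^{1+\gamma/2}$ of both $x+V(x)$ and $x'+V(x')$. Since $V$ is Lipschitz,
\begin{equation}\label{eq:cone}
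\operatorname{dist}\big(x'-x,V(x)\big)\le C|x'-x|^{1+\gamma/2}.
\end{equation}
For $k=0$ this makes $\Omega_m$ finite. For $k\geq1$, it shows that $\Omega_m$ is locally a graph over a $k$-plane and satisfies the hypotheses of Whitney's $C^1$ extension theorem, with derivative prescribed by $V$. So $\nu$ is carried by countably many $C^1$ $k$-manifolds.

\emph{The density.} Let $k\ge1$. Fix $x_0$ in the support and put $E=V(x_0)$. Let $0\le\chi\le1$ be a $1$-Lipschitz function that is positive at $x_0$ and has sufficiently small support. We show that $\vartheta=(P_E)_*(\chi\nu)$ has a density.

Apply Lemma~\ref{lem:smooth} with $\Xi=r^{-1.2}$. Whenever $\chi(\bar W)>0$, the plane $V_r(W)$ is close to $E$, and \eqref{eq:long} follows from \eqref{eq:lower} and Lemma~\ref{lem:persist}. Let $\psi_t$ be a smooth compactly supported mollifier on $E$ at scale $t$. Then
\[
\|\vartheta*(\psi_t-\psi_{t/2})\|_1\le C\big(r+r^c+r^{1.4}/t+t\,r^{-1.2}\big).
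\]
The first term comes from replacing $\chi(W)$ by $\chi(\bar W)$. The second comes from discarding the $\cF$-measurable event on which $\chi(\bar W)>0$ and the gradient bound fails. The third comes from replacing $P_EW$ by $P_EY$, and the fourth from the gradient bound.

Choose $r$ with $r^{1.3}$ comparable to $t$. The right side is then summable over $t=2^{-j}$, so $\vartheta*\psi_{2^{-j}}$ converges in $L^1$ and $\vartheta$ has a density. The projection of an $\cH^k$-null set is Lebesgue null in $E$. Hence $\chi\nu\ll\cH^k$, and a finite cover of the support gives $\nu\ll\cH^k$.

At density points, \eqref{eq:cone} identifies $V$ with the tangent plane. With Lemmas~\ref{lem:red} and~\ref{lem:01}, this proves the $C^2$ part of Theorem~\ref{thm:main}. \qed

\section{Analytic and additive recursions}\label{sec:an}

We keep the binary recursion and assume that $G$ is analytic. By Lemma~\ref{lem:01}(a), it suffices to find one analytic $k$-manifold of positive mass. We may assume $k\ge1$. Let $m$ be the least dimension of an analytic submanifold charged by $\nu$. Then $m\ge k$, and we suppose that $m>k$.

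\subsection{An invariant foliation}

By Lemma~\ref{lem:01}(a), $\nu$ is carried by countably many connected analytic $m$-manifolds. On such a manifold, the zero set of a nonzero analytic function is covered by countably many analytic hypersurfaces, so it is $\nu$-null. Fubini's theorem then gives an identity principle. An analytic function on a product of two connected analytic $m$-manifolds vanishes identically if it vanishes on a set of positive $\nu\otimes\nu$-measure.

Equation \eqref{eq:inv} gives $V(W_2)=(\partial_2G)^{-1}\partial_1G\,V(W_1)$. Fixing a typical pair $(G,W_1)$ shows that $V$ agrees almost everywhere with an analytic field near $B$, which we also call $V$.

Now fix a typical $G$. For $i=1,2,3$ we can choose an analytic $m$-manifold $\cN_i$, a $C^1$ $k$-manifold $\Gamma_i$ and a set $U_i\subset\cN_i\cap\Gamma_i$ such that
\[
\cR=\{(x,y)\in U_1\times U_2:\ G(x,y)\in U_3\}
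\]
has positive $\nu\otimes\nu$-measure. We also require that, on each $U_i$, estimate \eqref{eq:cone} holds for nearby points, $V=T\Gamma_i\subset T\cN_i$, and the density of $\nu$ is positive. Choose $(x_0,y_0)\in\cR$ in the support of $(\nu\otimes\nu)|_{\cR}$ that is a density point of $\cR$ in $\Gamma_1\times\Gamma_2$.

Work near this point. By the identity principle, $G$ maps $\cN_1\times\cN_2$ into $\cN_3$, the field $V$ is tangent to $\cN_1$ and $\cN_2$, and \eqref{eq:inv} holds on all of $\cN_1\times\cN_2$. Identify $\cN_1$ and $\cN_2$ with $\cN_3$ through $G(\cdot,y_0)$ and $G(x_0,\cdot)$, and identify $\cN_3$ with a neighbourhood of $0\in\R^m$. Then
\[
G(x,0)=G(0,x)=x,\qquad\partial_1G\,V(x)=\partial_2G\,V(y)=V(G(x,y)).
\]

Let $\theta$ be a one-form that annihilates $V$. Take curves $x(s)$ and $y(t)$ tangent to $V$, with $y(0)=0$. The map $(s,t)\mapsto G(x(s),y(t))$ pulls $\theta$ back to zero, and hence also $d\theta$. Its two partial derivatives at the origin can be any two vectors of $V(x(0))$. So $d\theta$ vanishes on $V$, and $V$ is integrable by the Frobenius theorem.

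There are therefore analytic coordinates $(a,u)\in\R^k\times\R^{m-k}$, centred at $0$, in which $V=\{du=0\}$. By invariance, the $u$-coordinate of $G$ is a function $\bar G$ of the two input $u$-coordinates alone, and $\bar G(u,0)=u$.

\subsection{A leaf of positive mass}

Tangency almost everywhere does not by itself put mass on a leaf, because a $C^1$ function can be injective on a fat Cantor set where its derivative vanishes. We need to use the recursion once more.

Retract $\Gamma_i$ locally onto $\cN_i$. Then $U_i$ lies on a $C^1$ graph $u=g_i(a)$, with $g_i(0)=0$ and $Dg_i(0)=0$. Identify points of these graphs with their $a$-coordinates. By \eqref{eq:cone},
\begin{equation}\label{eq:hold}
|g_i(a)-g_i(a')|\le C'|a-a'|^{1+\gamma/2},\qquad a,a'\in U_i,
\end{equation}
near the origin, for some constant $C'$. Let $f_b(a)$ be the $a$-coordinate of $G\big((a,g_1(a)),(b,g_2(b))\big)$. This is a $C^1$ function of $(a,b)$ with linear part $a+b$. The set $\cR$ has density one at the origin, and
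\begin{equation}\label{eq:func}
g_3(f_b(a))=\bar G(g_1(a),g_2(b)),\qquad(a,b)\in\cR .
\end{equation}

Fix a small $\delta>0$ and then a small $s>0$. Write $B_s$ for the ball of radius $s$ around $0\in\R^k$. Call $a\in B_s$ a \emph{good input} if $(a,b)\in\cR$ for all $b\in B_{2s}$ outside a set of volume at most $\delta s^k$. Call $z\in B_s$ a \emph{good output} if the same holds for $(f_b^{-1}(z),b)$. Good inputs lie in $U_1$ and good outputs lie in $U_3$. Both kinds fill $B_s$ up to volume $o(s^k)$.

Let $a,a'$ be good inputs with $|a-a'|\le s/2$, and let $b$ range over the ball of radius $s/4$ around $-a$. The points $f_b(a)$, $f_b(a')$ and their midpoint lie in $B_s$. Each is a function of $b$ with derivative $I+o(1)$. So for some $b$ all three are good outputs, and $(a,b),(a',b)\in\cR$.

By \eqref{eq:func} and the triangle inequality, the midpoint and one of the two endpoints form a pair $z,z'$ of good outputs with
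\[
|z-z'|\le\tfrac{1+\delta}2|a-a'|,\qquad|g_3(z)-g_3(z')|\ge\tfrac{1-\delta}2|g_1(a)-g_1(a')|.
\]
The same argument with $f_b^{-1}$, and with $b$ near $z$, leads from good outputs back to good inputs. After $j$ steps, \eqref{eq:hold} gives
\[
\big(\tfrac{1-\delta}2\big)^j|g_1(a)-g_1(a')|\le C'\big(\tfrac{1+\delta}2\big)^{j(1+\gamma/2)}.
\]
For small $\delta$, letting $j\to\infty$ yields $g_1(a)=g_1(a')$. Thus all good inputs in $B_{s/4}$ lie on one leaf. They have positive volume and belong to $U_1$, so the leaf has positive mass. This contradicts $m>k$ and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Additive recursions}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Say that a summand in \eqref{eq:add} survives if one of its inputs does. To a surviving summand attach the plane $\partial_if_\ell\,V(W_{\ell,i})$, where $i$ is its first surviving input. Given $s$ and the set of surviving summands, these planes are i.i.d., with a law that does not depend on the conditioning. By \eqref{eq:inv}, they all equal $V(W)$.

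Two summands survive with positive probability, and two independent copies of a random plane can agree almost surely only if it is deterministic. So $V$ is almost everywhere a fixed plane $E$. A connected analytic $k$-manifold that is tangent to $E$ on a set of positive volume lies in a translate of $E$. If $k=d$, then $\nu$ has a density. If $k<d$, it charges a hyperplane.
\end{proof}

\section{Densities for the top eigenpair equations}\label{sec:wish}

We prove Theorem~\ref{thm:wish} by first excluding lines of positive mass and then verifying (C). Put $e_1=(\lambda,0)$, $e_2=(1,0)$ and
\[
\iota_K(\omega,h)=(-K^2/\omega,\ Kh/\omega).
\]
We use the coordinates $(\omega,h)$ for both types of vertex. The map $\iota_K$ is a bijection of $\{\omega\ne0\}$, and it acts on the lines that meet this set by
\begin{equation}\label{eq:lines}
\{\omega=t\}\mapsto\{\omega=-K^2/t\},\qquad\{h=p\omega+q\}\mapsto\{h=-(q/K)\omega+Kp\}.
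\end{equation}

Let $\nu_1,\nu_2$ be $\pi,\rho$ conditioned on survival, and write $j'=3-j$. Separating the first surviving child gives
\begin{equation}\label{eq:first}
W^{(j)}\eqd S_j+\iota_K(W^{(j')}),\qquad W^{(j)}\sim\nu_j .
\end{equation}
Here $S_j$ is $e_j$ plus the contributions of the other children, and $S_j$, $K$ and $W^{(j')}$ are independent. At least one type has $\Prob(Z_j\ge2)>0$. We may assume that it is type $1$, since all we use about $e_1,e_2$ is that they are nonzero points of the horizontal axis.

\begin{lemma}\label{lem:lines}
Neither $\nu_1$ nor $\nu_2$ charges a line.
\end{lemma}

\begin{proof}
Suppose otherwise. If a vertical line is charged, consider only vertical lines. If none is, there are no atoms, and we consider all lines. In both cases distinct lines meet in null sets.

By \eqref{eq:first}, the largest mass of a line is the same for the two types. It is attained on finite families $\cL_1,\cL_2$, and $\cL_j-S_j\subset\iota_K\cL_{j'}$ almost surely. Comparing cardinalities gives equality. The two sides are independent, so both are deterministic. A translation that permutes finitely many lines is parallel to each of them.

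Take $L_1\in\cL_1$ and a nonzero linear form $l_1$ that is constant on $L_1$. Then $l_1(S_1)$ is deterministic. With positive probability $S_1$ contains an independent summand distributed as $\iota_K(W^{(2)})$, so $l_1$ is constant on that summand too. Hence $\nu_1(L_1)=1$, and $\nu_2$ is also carried by one line $L_2$.

We now have linear forms $l_j$ and constants $c_j$ such that $\iota_KL_{j'}=\{l_j=c_j\}$ almost surely. Considering a vertex all of whose children survive gives
\begin{equation}\label{eq:Lj}
L_j=\{l_j=l_j(e_j)+ac_j\}\qquad\text{whenever }a\ge1\text{ and }\Prob(Z_j=a)>0 .
\end{equation}

Suppose that $c_j=0$ for some $j$. Then $\iota_KL_{j'}$ contains the origin, so $L_{j'}$ is horizontal by \eqref{eq:lines}. The line $\iota_KL_j$ is parallel to $L_{j'}$, so \eqref{eq:lines} shows that $L_j$ contains the origin. It also contains $e_j$, by \eqref{eq:Lj}. Thus $L_j=\{h=0\}$, and the same holds for $L_{j'}$. On finite trees $h=0$ by induction from the leaves. The solution is therefore trivial, a contradiction.

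So $c_1c_2\ne0$. By \eqref{eq:Lj}, each $Z_j$ has only one nonzero value $a_j$, and $e_j\notin L_j$. Since $\iota_KL_j$ is deterministic and $L_j\ne\{h=0\}$, \eqref{eq:lines} shows that $|K|$ is deterministic.

It remains to exclude leaves. As $a_1\ge2$, a surviving vertex of type $1$ can have exactly one finite child whenever finite subtrees exist. So the value of a finite subtree of type $2$ lies on $L_2$ almost surely. Since $e_2\notin L_2$, there are no leaves of type $2$. If there were leaves of type $1$, a vertex with $a_2$ such children would give $\sum_{\ell\le a_2}l_2(\iota_{K_\ell}e_1)=a_2c_2$ almost surely. Then $l_2(\iota_Ke_1)=c_2$, which means $e_1\in L_1$. This is false. Hence $Z_1$, $Z_2$ and $|K|$ are all deterministic, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wish}]
Substituting one equation of \eqref{eq:wish} into the other gives an equation of the form \eqref{eq:add} for type $1$. It satisfies (R) with analytic maps. Its one-variable maps are
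\[
\phi(x)=S_1+\iota_K\big(S_2+\iota_{K'}(x)\big).
\]
They are projective transformations. In the homogeneous coordinates $(\omega,h,1)$, they belong to the closed group of matrices
\[
\begin{pmatrix}a&0&b\\ *&1&*\\ c&0&d\end{pmatrix},\qquad ad-bc=1 .
\]
By Lemma~\ref{lem:lines}, the first coordinate of $S_1$ is not deterministic. Distinct translates of a probability measure on $\R$ are different. So, with positive probability, $\phi$ changes the $\omega$-marginal of $\nu_1$.

We use Furstenberg's martingale lemma \cite[Part A, Lemma II.2.1]{BL}. For i.i.d.\ projective maps with stationary law $\nu_1$, it gives a random measure $\nu_\infty$ of mean $\nu_1$ such that, almost surely, $(\Phi_n)_*\nu_1\to\nu_\infty$ and $(\Phi_n\circ\phi)_*\nu_1\to\nu_\infty$ for almost every $\phi$.

Let $\Psi$ be a limit point of the matrices of $\Phi_n$, normalised to have norm one. Since $\nu_1$ charges no line,
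\[
\Psi_*\phi_*\nu_1=\Psi_*\nu_1=\nu_\infty\qquad\text{for almost every }\phi .
\]
Either $\Psi$ is invertible, or the original matrices are unbounded and the middle column of $\Psi$ is zero. If $\Psi$ had rank at least two, the image of a point would in both cases determine its $\omega$-coordinate. Almost every $\phi$ would then preserve the $\omega$-marginal, which we have excluded.

So $\Psi$ has rank one and is constant outside at most one vertical line. Its value is a finite point, because $\nu_\infty$ almost surely gives no mass to the line at infinity. Along the subsequence, $\Phi_n$ converges to this constant in $C^1$ on compact sets that avoid the line.

Take two closed balls centred in the support of $\nu_1$ whose projections on the $\omega$-axis are disjoint. A vertical line misses one of them. So the smaller of the suprema of $\|D\Phi_n\|$ over the two balls tends to zero almost surely, where a pole counts as an infinite value. One of the balls therefore satisfies (C) with $p=1/3$.

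Theorem~\ref{thm:add} and Lemma~\ref{lem:lines} now show that $\nu_1$ has a density. By \eqref{eq:first}, so does $\nu_2$. In the tree defining $T$, if a child of the root survives, then the root pair $(\omega,h)$ has an independent summand with a density, and $h/\omega$ is absolutely continuous. Otherwise $h=0$.
\end{proof}

\section{Summary and conclusions}\label{sec:concl}

Under the regularity and contraction assumptions (R) and (C), the surviving part of a solution of a supercritical recursive distributional equation is rectifiable. For analytic additive equations, the only obstruction to a density is a linear relation that holds with positive probability. For supercritical Wishart equations with random degrees or random moduli of the weights, no nontrivial solution satisfies such a relation on the event of survival. This justifies treating those solutions as densities, even for $0$--$1$ matrices.

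Several questions are left open. We do not know whether (C) can be removed from Theorem~\ref{thm:main}, and we have not studied boundedness or smoothness of the densities. For finite matrices, the gap and overlap conditions \eqref{eq:gap} are assumptions, verified here only in the example of Corollary~\ref{cor:mat}. We do not locate the threshold at which the top eigenvalue detaches.

\appendix

\section{Construction of the binary recursion}\label{app:red}

We prove Lemma~\ref{lem:red}, working on the pruned tree. Put $q=\nu(\operatorname{int}B)/2$. Choose a generation whose random size $L$ satisfies $\Prob(\operatorname{Bin}(L,pq)\le1)\le q/2$. Write the root value as $H(Y_1,\dots,Y_L)$, a function of the values in this generation.

By (R), there is $\eta>0$ such that the following holds with probability at least $7q/4$. The map $H$ is $C^2$ near the product of the closed balls of radius $\eta$ around the $Y_i$. It sends this product into $B$, and its partial derivatives there are invertible with norm at most $1/\eta$.

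Choose $\delta\le\eta/4$ with $\delta\operatorname{diam}B\le\eta$, and take $n$ from (C). Following first children for $n$ generations gives $Y_i=\Phi^i(W^i)$. Given $H$ and $L$, the maps $\Phi^i$ and the marked subtrees with root values $W^i$ are independent.

Let $I$ be the set of $i$ for which $\Phi^i$ has the property in (C) and $W^i\in B$. Freeze $W^i$ for $i\notin I$, so that the root value becomes a function on $B^I$. Call this function \emph{good} if it maps into $B$ and has the regularity and the bounds stated in Lemma~\ref{lem:red}. For $i\in I$, the set $\Phi^i(B)$ lies within $\eta$ of $Y_i$. Hence, for $\Lambda$ large enough, the function is good with probability at least $3q/2$.

Let $\mathcal A_0$ be the event that the root value is in $B$. Let $\mathcal A_{j+1}$ be the event that the function is good and that $\mathcal A_j$ occurs in at least two of the subtrees indexed by $I$. These events decrease. If $\Prob(\mathcal A_j)\ge q$, then
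\[
\Prob(\mathcal A_{j+1})\ge3q/2-\Prob(\operatorname{Bin}(L,pq)\le1)\ge q .
\]
So their intersection $\mathcal A$ has probability at least $q$. Since $I$ is finite, $\mathcal A$ occurs exactly when the function is good and $\mathcal A$ occurs in at least two subtrees indexed by $I$.

Let $\nu'\le\nu/q$ be the law of the root value given $\mathcal A$. Condition on $H$, the maps $\Phi^i$, the set $I$, the subset $I'\subset I$ on which $\mathcal A$ occurs, and the values $W^i$ for $i\notin I'$. These data determine whether $\mathcal A$ occurs at the root. Given them, the values $W^i$ with $i\in I'$ are independent with law $\nu'$. On $\mathcal A$, freezing all but the first two of these values gives the required map $G$. The analytic case is identical. \qed

\section{From the matrices to the equations}\label{app:mat}

We prove Corollary~\ref{cor:mat}. Seen from a uniform column, the weighted graph converges locally in probability to the tree defining $T$. This tree is unimodular~\cite{AL}. On $L^2$ of its law, define
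\[
(\mathcal Jf)(o)=\sum_xJ_{ox}f(x),
\]
where $f(x)$ is the value of $f$ on the tree rerooted at the column $x$. By the mass transport principle, $\mathcal J$ is bounded and self-adjoint.

By convergence of moments, the spectral measure of $\bm J$ at $\bm 1/\sqrt M$ converges to that of $\mathcal J$ at the constant function $1$. By \eqref{eq:gap}, the limit has an isolated top atom at some $\lambda\ge\eta$. Moreover, $\lambda_1(\bm J)\to\lambda$ and the mass of the top atom converges. Let $\Pi$ be the spectral projection of $\mathcal J$ at $\lambda$, and put $v=\Pi1/\|\Pi1\|$. Approximating by the local functions $(\bm J/\lambda)^n\bm 1$ and $(\mathcal J/\lambda)^n1$ shows that the empirical law of $\bm v$ converges to the law of $v$.

The empirical spectral distribution of $\bm J$ converges to the mean spectral measure at the root of the tree. That measure is therefore supported in $[0,\lambda-\eta]$. By unimodularity, the operator $X$ on the infinite tree almost surely has $\|X\|^2\le\lambda-\eta$. Hence, for $z>\lambda-\eta$,
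\[
H(z)=\begin{pmatrix}z&-X^T\\-X&1\end{pmatrix}
\]
is uniformly positive definite, and so is its restriction to any subtree. Let $1/\omega_x(z)$ be the $(x,x)$ entry of the inverse of its restriction to the subtree below $x$. These functions are analytic in $z$ and locally uniformly bounded away from zero and infinity. The Schur complement formula gives the recursions for the first coordinates in \eqref{eq:wish}, with $z$ in place of $\lambda$.

For $z>\lambda$, put $v^z=(z-\mathcal J)^{-1}1$ on the columns and extend it to the rows by applying $X$. Let $K_x$ be the weight joining $x$ to its parent $x^-$, and define
\[
h_x(z)=\omega_x(z)v^z_x-K_xv^z_{x^-},
\]
omitting the last term at the root. The equation satisfied by $v^z$ becomes
\[
h_x=\bm 1_{\{x\text{ is a column}\}}+\sum_{y\text{ child of }x}K_yh_y/\omega_y .
\]
For large $z$, the $h_x$ are bounded and two steps of this recursion form a contraction in the supremum norm. So $h_x(z)$ is a function of the subtree below $x$ alone, and it is the same function for all non-root vertices of a given type.

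The map $z\mapsto h_x(z)$ is analytic on $(\lambda,\infty)$ with values in $L^2$. Functions of the subtree form a closed subspace, so both properties persist for all $z>\lambda$. They also pass to the $L^2$ limit of $(z-\lambda)h_x(z)/\|\Pi1\|$ as $z\downarrow\lambda$, in which the constant source term disappears. Together with $\omega_x(\lambda)$, these limits solve \eqref{eq:wish}, and $v=h_o/\omega_o$. Since $\E v^2=1$, the solution is nontrivial. Theorem~\ref{thm:wish} now describes the law of $v$.

For the last assertion, let the degrees be $d_1,d_2\ge3$. The unweighted matrix has top singular value $\sqrt{d_1d_2}$, with constant singular vectors. By~\cite{BDH}, with probability tending to one its second singular value is at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$, and this limit is strictly smaller. Weights in $[1,1+\delta]$ perturb the matrix by at most $\delta\sqrt{d_1d_2}$ in norm. For small $\delta$, Weyl's inequality and the Davis--Kahan theorem give \eqref{eq:gap}. \qed

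\end{document}
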